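# Learning from Collapsed Quantum Samples: A Classification of All Finite Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum model has to measure a sample in order to act on it, so whatever it learns afterwards must come from the collapsed state. We determine the cost of this constraint for every game with finitely many labels and actions, with any loss and any feedback. A learner with quantum memory and unlimited computation receives one copy of each of $T$ independent samples, whose laws are fixed in advance. It competes with the best of $K$ measurements, where $T\le K\le e^T$, on at least $\log_2T$ qubits. Unless one action is always best, the minimax regret for the hardest such class is $T^\alpha(\log K)^{1-\alpha}$, up to factors polylogarithmic in $T$ and in the number of qubits. The exponent $\alpha$ is $1/2$, $3/5$, $2/3$ or $1$, and an explicit criterion decides which. For the hardest variational circuits with $p$ parameters, $\log_2T\le p\le T$, the rate is $p^{1-\alpha}T^\alpha$ up to the same factors.

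## 1 Introduction

In quantum machine learning with quantum data, each sample is a physical system that cannot be copied and is disturbed when it is read. Heidari et al. [1] asked how efficiently such samples can be used to train a variational circuit. Their quantum shadow gradient descent (QSGD) updates all parameters from one sample per iteration. Its guarantee for general losses concerns stationary points and degrades exponentially with locality.

QSGD spends each sample entirely on learning. A model that learns while it is in use faces a harder task, because the same sample must first be measured to produce a decision. The feedback arrives after the collapse, and it may reveal only part of the label. How much can then still be learned?

For classical data, the effect of limited feedback is described by the classification of finite partial-monitoring games [2, 3]: the regret is of order $0$, $\sqrt T$, $T^{2/3}$ or $T$. We prove a classification for quantum data. It has five classes and different boundaries.

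### 1.1 Summary of the main contributions

**All finite games.** Theorem 1 gives the regret exponent for every loss and feedback table. Call an action *essential* if its loss vector is the unique optimum for some label distribution. An exponent below $2/3$ is possible exactly when each essential action, together with its duplicates, gives unbiased estimates of all loss differences between essential actions. In that case only the number of essential actions matters. For example, the two-armed contextual bandit has exponent $2/3$, and binary classification with an abstain option has exponent $3/5$. Both have exponent $1/2$ on classical data.

**Optimal dependence on model size.** For worst-case classes, our bounds match in $\log K$ as well as in $T$, up to factors polylogarithmic in $T$ and the number of qubits. In particular, binary classification has the classical regret $\sqrt{pT}$, up to logarithms, against the best parameters of any circuit with $p$ Pauli rotations. No locality or convexity is assumed.

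**A chain rule with classical conditioning.** The main tool is Theorem 2. Consider a stream of quantum systems that are independent given a hidden classical variable, and any $K$-valued function of that variable. The stream can be measured online so that the total advantage of knowing this function, in predicting the next system, is $\log K$ up to the same factors.

These results concern samples, not running time. Our learner is obtained through a minimax argument, stores quantum states, and may use measurements outside the comparison class.

## 2 Preliminaries and Model

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The positive constants $c,C$ depend only on the game and may change between occurrences. The Bures distance of positive semidefinite operators is given by
$$\mathsf B(\sigma,\sigma')^2=\operatorname{tr}\sigma+\operatorname{tr}\sigma'-2\|\sqrt\sigma\sqrt{\sigma'}\|_1 .$$
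Its square is additive over direct sums. We use two standard facts.

- For square matrices, $\mathsf B(AA^\dagger,A'A'^\dagger)=\min_U\|A-A'U\|_2$, where $U$ is unitary [14].
- For any two states there is a projective measurement whose outcome laws $q,q'$ satisfy $\sum_i(\sqrt{q_i}-\sqrt{q_i'})^2=\mathsf B^2$ [15].

### 2.1 Prediction games on quantum data

A *game* consists of a finite label set $\mathcal Y$, a finite action set $\mathcal A$, loss vectors $\ell_a\in[0,1]^{\mathcal Y}$, and a feedback function $\Phi(a,y)$. A *source* is a family $(\rho_y)_{y\in\mathcal Y}$ of positive semidefinite operators on $\mathbb C^d$ with total trace one. It emits label $y$ with probability $\operatorname{tr}\rho_y$, together with the sample $\rho_y/\operatorname{tr}\rho_y$.

An unknown sequence of sources $(\rho_{t,y})$ is fixed in advance, and rounds are independent. In round $t$ the learner applies a quantum instrument to the sample and its memory. The outcome is its action $a_t$. It keeps the post-measurement state, incurs the loss $\ell_{a_t}(y_t)$, and observes $\Phi(a_t,y_t)$.

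A *policy* is a POVM on $\mathbb C^d$ with outcomes in $\mathcal A$. The regret against known policies $M_1,\dots,M_K$ is
$$\mathbb E\sum_{t=1}^T\ell_{a_t}(y_t)-\min_{x\in[K]}\sum_{t,a,y}\ell_a(y)\operatorname{tr}(M_{x,a}\rho_{t,y}).$$
Let $R^*(T,K,d)$ be the minimax regret of the hardest class of at most $K$ policies.

### 2.2 Essential actions and informative feedback

Let $m$ be the number of vertices of the polyhedron
$$\mathcal P=\operatorname{conv}\{\ell_a:a\in\mathcal A\}+\mathbb R_{\ge0}^{\mathcal Y}.$$
Name the actions so that these vertices are $\ell_1,\dots,\ell_m$. For $b\in[m]$, let $\mathcal A_b=\{a:\ell_a=\ell_b\}$.

For $\mathcal B\subseteq\mathcal A$, let $\mathcal S(\mathcal B)$ be the span of the functions $y\mapsto\mathbf 1[\Phi(a,y)=\phi]$ with $a\in\mathcal B$. We call $\mathcal B$ *informative* if $\ell_b-\ell_1\in\mathcal S(\mathcal B)$ for all $b\in[m]$.

## 3 Main Results

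Section 3.1 states the classification. Sections 3.2 and 3.3 give the two tools for the upper bound, which Section 3.4 combines. Section 3.5 proves the lower bound. Throughout, $\Lambda=\ln(T\ln 4d)$.

### 3.1 The classification

**Theorem 1.** *Fix a game. If $m=1$, then $R^*=0$. If $m\ge2$, put*
$$\alpha=\begin{cases}1/2&\text{if every }\mathcal A_b\text{ is informative and }m=2,\\ 3/5&\text{if every }\mathcal A_b\text{ is informative and }m\ge3,\\ 2/3&\text{if }\mathcal A\text{ is informative but some }\mathcal A_b\text{ is not},\\ 1&\text{if }\mathcal A\text{ is not informative}.\end{cases}$$

*(a) For all $T,K\ge2$ and all $d$,*
$$R^*(T,K,d)\le C\,T^\alpha(\Lambda^6\ln K)^{1-\alpha}.$$

*(b) If $T\ge C$, $d\ge T$ and $T\le K\le e^T$, then*
$$R^*(T,K,d)\ge c\,T^\alpha(\ln K/\ln T)^{1-\alpha}.$$
*This lower bound holds even when all rounds have the same source.*

The case $m=1$ is immediate, since action $1$ is then optimal for every label.

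**Corollary 1.** *Let $m\ge2$. Consider an ansatz made of fixed gates, ancillas, $p\ge1$ Pauli rotations with free angles, and a fixed final measurement. Some learner has regret at most $CT^\alpha(\Lambda^6p\ln(pT))^{1-\alpha}$ against its best parameters. Conversely, if $T\ge C$ and $\log_2T\le p\le T$, some such ansatz on $\lceil\log_2T\rceil$ data qubits forces regret $cT^\alpha(p/\ln T)^{1-\alpha}$.*

*Proof.* Rounding the angles to multiples of $1/(pT)$ changes the circuit by at most $1/T$ in operator norm. It therefore changes the total loss by $O(1)$, and it leaves $\ln K=O(p\ln(pT))$. For the converse, any class of $2^p$ policies is contained in an ansatz that rotates $p$ ancilla qubits and then runs the policy they index. ∎

### 3.2 What a measured sample retains

Classical posterior sampling draws a policy and runs it. Our learner instead averages the policies into one POVM $(P_a)$ and applies the Kraus operators $\sqrt{P_a}$. The next lemma says that a change of state which matters to the policies remains visible after this measurement.

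**Lemma 1.** *Let $M_x$ be POVMs with outcomes in $[m]$, let $w$ be a distribution on $x$, and let $0<\gamma\le1/(2m)$. Put*
$$P_a=(1-m\gamma)\sum_xw_xM_{x,a}+\gamma I.\tag{1}$$
*For positive definite $\rho,\rho_x$ of trace at most one, put*
$$\beta^2=\sum_{x,a}w_x\,\mathsf B\big(\sqrt{P_a}\rho_x\sqrt{P_a},\sqrt{P_a}\rho\sqrt{P_a}\big)^2 .$$
*Then for each $b\in[m]$,*
$$\sum_xw_x\big|\operatorname{tr}[(\rho_x-\rho)M_{x,b}]\big|\le\begin{cases}8\beta&\text{if }m=2,\\ 6(m/\gamma)^{1/4}\beta+\beta^2/\gamma&\text{if }m\ge3.\end{cases}$$

The proof is in Appendix A.

### 3.3 Reading the memory online

Let $\Theta$ be a finite-valued random variable with known law, and let $X\in[K]$ be a function of $\Theta$. An observer receives systems $S_1,\dots,S_T$ of dimension $d\ge2$ and may measure stored systems after each arrival. Write $\mathcal F_t$ for its classical record after round $t$.

Given $\Theta$ and $\mathcal F_{t-1}$, the system $S_t$ is independent of the stored systems and has a full-rank state $\sigma_t(\Theta)$. The function $\sigma_t$ is known to the observer. It may depend on $\mathcal F_{t-1}$ and on the protocol used in earlier rounds. Put
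$$\bar\sigma_t=\mathbb E[\sigma_t(\Theta)\mid\mathcal F_{t-1}],\qquad\sigma_t^x=\mathbb E[\sigma_t(\Theta)\mid\mathcal F_{t-1},X=x].$$

**Theorem 2.** *In this setting, for $T,K\ge2$, there is a measurement protocol such that*
$$\sum_{t=1}^T\mathbb E\,\mathsf B(\sigma_t^X,\bar\sigma_t)^2\le C\Lambda^6\ln K,$$
*where $C$ is an absolute constant.*

For classical systems this follows from the chain rule for mutual information. The quantum chain rule conditions on the unmeasured past, whereas our learner chooses its next measurement from a classical record. Appendix B closes this gap.

### 3.4 The learner and its regret

We prove Theorem 1(a). The case $\alpha=1$ is trivial, so assume that $\mathcal A$ is informative.

**Reduction to a prior.** Each $\ell_a$ is entrywise at least a convex combination of $\ell_1,\dots,\ell_m$. We may thus assume that the policies have outcomes in $[m]$.

Moving every source by $T^{-2}$ in trace norm changes the regret by $O(1)$. Hence it suffices to treat a finite set of source sequences in which all $\rho_{t,y}$ are positive definite. The achievable regret vectors on this set form a convex set, since learners can randomize. By the minimax theorem, it suffices to bound the Bayes regret when the sequence $\Theta$ has an arbitrary known prior. Let $X$ be a best policy for $\Theta$.

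**Surrogate labels.** If $\mathcal B$ is informative, there are real functions $f_b$ with
$$\ell_b(y)-\ell_1(y)=\frac1{|\mathcal B|}\sum_{a\in\mathcal B}f_b(a,\Phi(a,y)).$$
Fix such functions for each informative set, and fix $\eta>0$ so that $\eta|f_b|<1$ for all of them.

To *probe with $\mathcal B$* means to play a uniform action $a\in\mathcal B$ and then draw $z=(b,\pm)$ with probability $(1\pm\eta f_b(a,\Phi(a,y)))/(2m)$. Given $y$, the law of $z$ is
$$q(b,\pm\mid y)=\frac{1\pm\eta(\ell_b(y)-\ell_1(y))}{2m},$$
which does not depend on $\mathcal B$. Put $\varrho_z=\sum_yq(z\mid y)\rho_y$. Up to a term independent of $M$, the expected loss of a POVM $M$ is
$$\frac m\eta\sum_b\operatorname{tr}[M_b(\varrho_{b,+}-\varrho_{b,-})].\tag{2}$$

**Algorithm 1** (round $t$).

1. Compute $w_x=\Pr(X=x\mid\mathcal F_{t-1})$.
2. If $\alpha<2/3$, measure the sample with the operators $\sqrt{P_a}$ from (1). On outcome $a$, probe with $\mathcal A_a$. Store $a$, $z$ and the collapsed sample as $S_t$.
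3. If $\alpha=2/3$, then with probability $\gamma$ probe with $\mathcal A$, and store $z$ and the intact sample as $S_t$. Otherwise run a policy drawn from $w$ and store a blank.
4. Update the record by the protocol of Theorem 2. Actions and feedback influence the record only through $S_t$.

In steps 2 and 3 the stored state is, respectively,
$$\bigoplus_{a,z}\sqrt{P_a}\varrho_z\sqrt{P_a}\qquad\text{and}\qquad\Big(\bigoplus_z\gamma\varrho_z\Big)\oplus(1-\gamma).$$
Both have full rank and dimension at most $Cd$.

**Analysis.** Let $h_t^2=\sum_xw_x\mathsf B(\sigma_t^x,\bar\sigma_t)^2$. Theorem 2 gives $\sum_t\mathbb Eh_t^2\le D:=C\Lambda^6\ln K$, and so $\sum_t\mathbb Eh_t\le\sqrt{TD}$. Take $\gamma=(D/T)^{1-\alpha}$. We must show that the regret is $O(\gamma T)$, so we may assume $\gamma\le1/(2m)$.

Let $\bar\varrho_z$ and $\varrho_z^x$ be the means of $\varrho_z$ in round $t$, given $\mathcal F_{t-1}$ and given $(\mathcal F_{t-1},X=x)$ respectively. By (2), the conditional regret of the round is at most
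$$m\gamma+\frac m\eta\sum_{z=(b,\pm)}\sum_xw_x\big|\operatorname{tr}[(\varrho^x_z-\bar\varrho_z)M_{x,b}]\big|.$$
In step 2 we apply Lemma 1 to each $z$, with $\beta\le h_t$. In step 3 we use $|\operatorname{tr}[(\varrho-\varrho')M]|\le2\mathsf B(\varrho,\varrho')$. For $\alpha=1/2$, $3/5$ and $2/3$, the total regret is therefore at most a constant times
$$\gamma T+\sqrt{TD},\qquad\gamma T+\gamma^{-1/4}\sqrt{TD}+D/\gamma,\qquad\gamma T+\gamma^{-1/2}\sqrt{TD},$$
respectively. Each is $O(\gamma T)$. ∎

### 3.5 Lower bounds

**Lemma 2.** *Let $m\ge2$ and let $n$ be a sufficiently large real number. There are a class of at most $n$ policies, in dimension at most $n$, and a prior on pairs (source, policy) with the following property. If the drawn source is used for $t$ rounds, the expected excess loss of any learner over the drawn policy is*

- *at least $cn^{\alpha-1}t$ when $n/2\le t\le2n$;*
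- *at least $-Cn^{\alpha-1}t$ for every $t$.*

The proof is in Appendix C. In the quantum constructions, the identity of the best policy is encoded in a coherence between two vectors on which a good learner takes different actions. Acting well destroys the evidence.

*Proof of Theorem 1(b).* Let $B=\lfloor\ln K/\ln T\rfloor$ and $n=T/B$, so that $\ln T\le n\le T$. Draw $B$ independent pairs from the prior of Lemma 2. In each round, choose a uniform tag $i\in[B]$ and emit a sample of source $i$ together with a register holding $i$. This is one fixed source, of dimension at most $Bn=T$. Policies that choose a member of the class for each tag number at most $n^B\le K$.

Condition on the tag sequence and on all pairs other than the $i$-th. On the $T_i$ rounds with tag $i$, the learner is then a learner for Lemma 2. Since $T_i$ has mean $n$ and variance at most $n$,
$$\Pr(n/2\le T_i\le2n)\ge1-4/n,\qquad\mathbb E\big[T_i\,\mathbf 1[T_i\notin[n/2,2n]]\big]\le4 .$$
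Each tag thus contributes at least $cn^\alpha$. The total is $cBn^\alpha=cT^\alpha B^{1-\alpha}$. ∎

## 4 Examples

| Game | Feedback | $m$ | Quantum rate, up to logarithms |
|---|---|---|---|
| Two classes | label | 2 | $T^{1/2}(\ln K)^{1/2}$ |
| Two classes, abstaining costs $1/4$ | label | 3 | $T^{3/5}(\ln K)^{2/5}$ |
| $n\ge3$ classes | label | $n$ | $T^{3/5}(\ln K)^{2/5}$ |
| $n\ge3$ classes | right or wrong | $n$ | $T^{2/3}(\ln K)^{1/3}$ |
| Two-armed bandit | own loss | 2 | $T^{2/3}(\ln K)^{1/3}$ |

In the first four rows a wrong prediction costs $1$. In the last row $y\in\{0,1\}^2$ and $\ell_a(y)=\Phi(a,y)=y_a$. A single arm is not informative, because $y_2-y_1$ is not a function of $y_1$. On classical data, all five games have regret $O(\sqrt{T\ln K})$ [9].

## 5 Related results

The classical classification [2, 3] separates $\sqrt T$ from $T^{2/3}$ by local observability, a condition on neighbouring actions. That condition does not determine the rate here. Our Bayesian reduction and posterior averaging follow [3, 4], and forced exploration with unbiased loss estimates is classical [10].

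Jeronimo, Huang and Liu [5] and Grewal et al. [6] proved that $O(\log^2K/\epsilon^2)$ copies suffice for shadow tomography. For a fixed source with revealed labels, exploring first then gives regret $T^{2/3}\log^{2/3}K$, up to logarithms in $T$. Both papers use a minimax reduction and an integral form of the pretty good measurement (see also [7]). Our Lemma 3 adapts the symmetry and bias argument of [5] to non-identical systems and weighted priors. The Gibbs potential of Lemma 4 is the one behind online learning of quantum states [8]. Multi-scale recursions for expert advice appear in [17].

In quantum bandits [11] and their contextual version [12], the learner selects which observable or source to measure, and the contexts of [12] are known observables. Here the action is itself the outcome of a measurement on an unknown context. Das and Magner [13] study batch learning of POVM classes, where the training samples need not be classified. Optimizing over purifications, as in Appendix C, is a standard method in quantum estimation [18].

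## Conclusion

Every finite prediction game on quantum data falls into one of five classes. Within each class we have determined the worst-case regret, up to logarithmic factors, in both the horizon and the model size. With two essential actions and informative feedback, state collapse costs at most logarithmic factors. A third essential action, or one essential action with uninformative feedback, forces regret polynomially larger than $\sqrt T$. It remains open which circuit families admit computationally efficient learners with these rates.

## Appendix A. Proof of Lemma 1

Fix $x$ and write $M=M_{x,b}$ and $\psi=\sqrt\rho$. Choose $\phi$ with $\phi\phi^\dagger=\rho_x$, and unitaries $U_a$ such that
$$\beta_{x,a}=\|\sqrt{P_a}(\phi-\psi U_a)\|_2$$
are the Bures distances in the lemma. Replacing $\phi$ by $\phi U_b^\dagger$, we may assume $U_b=I$. Put
$$\beta_x^2=\sum_a\beta_{x,a}^2,\qquad E_a=U_a-I,\qquad\xi=\phi-\psi,\qquad\zeta=\sum_aP_a\psi E_a .$$
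The row $(\sqrt{P_a})_a$ is a contraction and $\xi-\zeta=\sum_aP_a(\phi-\psi U_a)$. Hence
$$\|\xi-\zeta\|_2\le\beta_x.\tag{3}$$

We use two further facts. Each $E_a$ is normal, so $\|AE_a\|_2=\|E_aA\|_2$ for Hermitian $A$. Also, (1) gives
$$\sum_xw_xM_{x,a}^2\preceq2P_a.\tag{4}$$

**General $m$.** Since $P_b\succeq\gamma I$, we have $\|\xi\|_2^2\le\beta_x^2/\gamma$. Expanding $\phi\phi^\dagger$ and using (3) gives
$$|\operatorname{tr}[(\rho_x-\rho)M]|\le2|\operatorname{tr}(\psi M\zeta)|+2\beta_x+\beta_x^2/\gamma.\tag{5}$$

We bound $\zeta$ in two norms. First, (3) gives $\|\sqrt{P_b}\zeta\|_2\le2\beta_x$.

Second, $\psi E_a=\xi-(\phi-\psi U_a)$, so
$$\|E_a\psi\|_2=\|\psi E_a\|_2\le(\beta_{x,a}+\beta_{x,b})/\sqrt\gamma .$$
Let $\tau=\sum_aP_a\rho P_a$, which has trace at most one. The row $(\tau^{-1/2}P_a\psi)_a$ is a contraction, and therefore
$$\|\tau^{-1/2}\zeta\psi\|_2^2\le\sum_{a\ne b}\|E_a\psi\|_2^2\le2m\beta_x^2/\gamma .$$

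We interpolate between these bounds with a matrix geometric mean. Let $H\succ0$ solve $HP_bH=\tau$. Then $W=P_b^{-1/2}H^{-1}\tau^{1/2}$ is unitary, and
$$\|H^{-1/2}\zeta\psi^{1/2}\|_2^2=\operatorname{tr}\big[(\sqrt{P_b}\zeta)^\dagger W\tau^{-1/2}\zeta\psi\big]\le2\sqrt{2m/\gamma}\,\beta_x^2 .$$
Moreover,
$$c_x:=\|\psi^{1/2}MH^{1/2}\|_2^2=\operatorname{tr}(\psi MHM)\le\|HM\|_2 .$$
By (4), $\sum_xw_xc_x\le(2\operatorname{tr}\tau)^{1/2}\le\sqrt2$. Two applications of Cauchy–Schwarz give
$$\sum_xw_x|\operatorname{tr}(\psi M\zeta)|\le2(m/\gamma)^{1/4}\beta .$$
Substituting this in (5) proves the second bound.

**The case $m=2$.** Write $P=P_b$ and $\bar P=I-P$, and let $U$ and $E=U-I$ belong to the other outcome. The matrix $\phi_0=\psi+\zeta=P\psi+\bar P\psi U$ satisfies $\|\phi_0\|_2\le1$ and
$$\phi_0\phi_0^\dagger-\rho=\bar P\psi E\psi P+P\psi E^\dagger\psi\bar P .$$
With $G=PM\bar P$, inequality (3) gives
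$$|\operatorname{tr}[(\rho_x-\rho)M]|\le2\beta_x+2|\operatorname{tr}(E\psi G\psi)|.\tag{6}$$

Let $\omega=\psi P\bar P\psi$. Then
$$\|E\sqrt\omega\|_2=\|\sqrt\omega E\|_2=\|\sqrt{P\bar P}\,\psi E\|_2\le\beta_{x,1}+\beta_{x,2}\le\sqrt2\,\beta_x,$$
and so $\|\omega^{1/4}E\omega^{1/4}\|_2^2\le2\beta_x^2$.

Now let $H=\psi\omega^{-1/2}\psi$, so that $HP\bar PH=\rho$. We have
$$c_x:=\|\omega^{-1/4}\psi G\psi\omega^{-1/4}\|_2^2=\operatorname{tr}(HGHG^\dagger)\le\|HG\|_2\|HG^\dagger\|_2 .$$
The two factors satisfy
$$\|HG^\dagger\|_2\le\|H\bar PM\|_2,\qquad\|HG\|_2\le\|HP\bar P\|_2+\|HP(I-M)\|_2 .$$
By (4), their root mean squares under $w$ are at most $\sqrt2$ and $1+\sqrt2$. Thus $\sum_xw_xc_x\le4$. Averaging (6) gives the bound $(2+4\sqrt2)\beta\le8\beta$. ∎

## Appendix B. Proof of Theorem 2

Add dummy rounds so that $T=2^L$. Put $N=\lceil\log_2(2T^4\ln d)\rceil$ and $Q=LN$. Each round receives an independent uniform *mark* in $\{0,\dots,L-1\}\times[N]$, which is added to the record.

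A *block of level $j$* is an interval $((i-1)2^j,i2^j]$. Every round $t<T$ ends exactly one block that is the left half of a larger block. At that time the observer processes this block in $N$ stages. If its level is $j$, stage $i$ touches only the systems of the block with mark $(j,i)$.

Each system is thus measured at most once. Given $\Theta$ and the record, the unmeasured systems are in the product of their initial states.

For a bounded random variable $\Delta\ge0$, let
$$\operatorname{Ent}\Delta=\mathbb E[\Delta\ln\Delta]-\mathbb E\Delta\,\ln\mathbb E\Delta=\sup\{\mathbb E[\Delta W]:\mathbb Ee^W\le1\}.\tag{7}$$
The second form shows that $\operatorname{Ent}$ is homogeneous and subadditive. By Jensen's inequality, both $\operatorname{Ent}\mathbb E[\Delta\mid\mathcal H]$ and $\mathbb E\operatorname{Ent}(\Delta\mid\mathcal H)$ are at most $\operatorname{Ent}\Delta$, for any conditioning $\mathcal H$.

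### B.1 One stage

In B.1 and B.2 we fix a processed block $J$ and condition on $\mathcal F_{\min J-1}$. Let $O_{t,z}$ be finitely many Hermitian operators of norm at most one, determined by $\mathcal F_{t-1}$. For $\lambda\in[0,1]$, define the random variable
$$f_z^\lambda=\sum_{t\in J}\operatorname{tr}\big[\sigma_t(\Theta)(O_{t,z}-\lambda O_{t,z}^2)\big].$$

**Lemma 3.** *Let $\mathcal H$ be the record before a stage. There is a measurement on the systems of that stage, with outcome $\Theta'$, such that $(\Theta',\mathcal H)$ has the law of $(\Theta,\mathcal H)$ and the following holds. For every function $\Delta=\Delta(\Theta,\mathcal H)\ge0$, every $z$, and $0\le\lambda<\lambda+\delta\le1$,*
$$\mathbb E[\Delta f_z^{\lambda+\delta}]\le\mathbb E[\Delta'f_z^\lambda]+\frac{192Q}\delta\operatorname{Ent}\Delta,\qquad\text{where }\Delta'=\Delta(\Theta',\mathcal H).$$

*Proof.* **The measurement.** Let $U$ be the set of rounds assigned to the stage. Draw $r$ uniformly from $[0,1/2]$, and form $R\subseteq U$ by including each element independently with probability $r$. Let $\pi$ be the law of $\Theta$ given $\mathcal H$, and put
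$$\sigma_R(\theta)=\bigotimes_{t\in R}\sigma_t(\theta),\qquad\tau_R=\sum_\theta\pi(\theta)\sigma_R(\theta),$$
$$\Gamma_R(A)=\int_0^\infty(\tau_R+s)^{-1}A(\tau_R+s)^{-1}\,ds .$$
Measure the POVM $\{\Gamma_R(\pi(\theta')\sigma_R(\theta'))\}_{\theta'}$, and record $R$ and the outcome. This is a POVM because $\Gamma_R$ is positive and $\Gamma_R(\tau_R)=I$. Since $\Gamma_R$ is self-adjoint, the outcome has law $\pi$ given $\mathcal H$ and $R$.

**An entropy increment.** Put
$$\tau_R^\Delta=\sum_\theta\pi(\theta)\Delta(\theta,\mathcal H)\sigma_R(\theta),\qquad D(R)=\operatorname{tr}[\tau_R^\Delta(\ln\tau_R^\Delta-\ln\tau_R)].$$
We may assume $\tau_R^\Delta\succ0$, as otherwise $\Delta$ vanishes given $\mathcal H$. Joint convexity of relative entropy gives
$$D(R)-D(\emptyset)\le\operatorname{Ent}(\Delta\mid\mathcal H).$$

Let $A_t=O_{t,z}-(\lambda+\delta/2)O_{t,z}^2$ and $\mu=\delta/32$. Write $a_t=\operatorname{tr}[\sigma_t(\Theta)A_t]$ and $v_t=\operatorname{tr}[\sigma_t(\Theta)A_t^2]$. For $t\in U\setminus R$, define
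$$\Omega=\exp\big(\ln\tau_{R\cup t}-\ln(\tau_R\otimes I)+\ln(\tau_R^\Delta\otimes e^{\mu A_t})\big).$$

Lieb's triple matrix inequality [16] states that, for positive definite matrices,
$$\operatorname{tr}e^{\ln A-\ln B+\ln C}\le\int_0^\infty\operatorname{tr}\big[A(B+s)^{-1}C(B+s)^{-1}\big]\,ds .$$
Together with $e^s\le1+s+s^2$ for $|s|\le1$, it yields
$$\operatorname{tr}\Omega\le\operatorname{tr}\big[\tau_{R\cup t}\big(\Gamma_R(\tau_R^\Delta)\otimes e^{\mu A_t}\big)\big]\le\mathbb E[\Delta'(1+\mu a_t+\mu^2v_t)\mid\mathcal H,R].$$

Apply Klein's inequality $\operatorname{tr}[A(\ln A-\ln\Omega)]\ge\operatorname{tr}A-\operatorname{tr}\Omega$ to $A=\tau_{R\cup t}^\Delta$, whose trace is $\mathbb E[\Delta'\mid\mathcal H,R]$. We obtain
$$\mu\,\mathbb E[\Delta a_t-\Delta'(a_t+\mu v_t)\mid\mathcal H,R]\le D(R\cup t)-D(R).$$

For fixed $\mathcal H$ and $r$, taking expectations over $R$,
$$\frac d{dr}\mathbb E_RD(R)=\frac1{1-r}\,\mathbb E_R\sum_{t\in U\setminus R}\big(D(R\cup t)-D(R)\big).$$
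Put $\xi_t=\frac Q{1-r}\mathbf 1[t\in U\setminus R]$. Averaging over $r$ and $\mathcal H$ gives
$$\mathbb E\Big[\Delta\sum_{t\in J}\xi_ta_t\Big]\le\mathbb E\Big[\Delta'\sum_{t\in J}\xi_t(a_t+\mu v_t)\Big]+\frac{2Q}\mu\operatorname{Ent}\Delta.\tag{8}$$

**Removing the weights.** We may regard $r$ as drawn at the start, and the coin for membership in $R$ as tossed unseen in round $t$. Given $\Theta$, $r$ and the past, $\xi_t$ then lies in $[0,2Q]$ and has mean one.

Suppose $e_t\in[-4,4]$ is determined by $(\Theta,\mathcal F_{t-1})$. Successive conditioning and $e^s\le1+s+s^2$ give
$$\mathbb E\exp\Big(\frac\mu{2Q}\sum_{t\in J}\big[(\xi_t-1)e_t-\mu e_t^2\big]\Big)\le1 .$$
We use this in (7) twice. For $\Delta$ we take $e_t=-a_t$, so that $e_t^2\le v_t$. For $\Delta'$ we take $e_t=a_t+\mu v_t$, so that $e_t^2\le3v_t$. As $\operatorname{Ent}\Delta'=\operatorname{Ent}\Delta$, inequality (8) becomes
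$$\mathbb E\Big[\Delta\sum_t(a_t-\mu v_t)\Big]\le\mathbb E\Big[\Delta'\sum_t(a_t+4\mu v_t)\Big]+\frac{6Q}\mu\operatorname{Ent}\Delta .$$

Finally, $A_t^2\preceq4O_{t,z}^2$. Hence the left sum is at least $f_z^{\lambda+\delta}$ and the right sum is at most $f_z^\lambda$. ∎

### B.2 One block

Lemma 3 controls tests that are selected using only one of $\Theta$ and $\Theta'$. We need tests that may depend on both the truth and the measurement outcomes. To get them, we raise a penalty slightly at each stage and halve the remaining error.

**Lemma 4.** *Let $0<\kappa\le1$. The $N$ stages can produce states $\hat\sigma_t$, determined by the record, with the following property. Put $\hat f_z=\sum_{t\in J}\operatorname{tr}(\hat\sigma_tO_{t,z})$. For every random index $Z$, however it is correlated with $\Theta$ and the record,*
$$\mathbb E[f_Z^\kappa-\hat f_Z]\le\frac{192QN^2}\kappa\,I(Z;\Theta,\mathcal F_{\max J})+\frac1T .$$

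*Proof.* Let $\delta=\kappa/N$ and $b=192Q/\delta$. Define the convex function
$$\Psi(u)=\sum_{t\in J}\ln\operatorname{tr}\exp\Big(\sum_zu_zO_{t,z}\Big).$$
For a vector $u$ determined by the current record $\mathcal H$, and a bounded random vector $\Delta\ge0$, put
$$V_i(\Delta;u)=\mathbb E\Big[\sum_z\Delta_zf_z^{i\delta}-\Psi(u+\Delta)+\Psi(u)\Big]-ib\sum_z\operatorname{Ent}\Delta_z,$$
$$G_i(u)=\sup_\Delta V_i(\Delta;u).$$

Replacing $\Delta$ by $\mathbb E[\Delta\mid\Theta,\mathcal H]$ does not decrease $V_i$. So the supremum is the same over functions of $(\Theta,\mathcal H)$ as over all jointly distributed vectors, including those that depend on later outcomes. Clearly $G_i\le G_{i-1}$. Also $G_0(0)\le T\ln d$, because $\ln\operatorname{tr}e^A\ge\operatorname{tr}(\sigma A)$ for every state $\sigma$.

Start from $u=0$. Suppose that $G_{i-1}(u)\le g:=2^{1-i}T\ln d$ before stage $i$. If $G_i(u)\le g/2$, do nothing. Otherwise choose a function $\Delta(\Theta,\mathcal H)$ with $V_i(\Delta;u)>g/2$. Perform the measurement of Lemma 3 and set $u'=u+\Delta'$.

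The pairs $(\Delta',\mathcal H)$ and $(\Delta,\mathcal H)$ have the same law. Summing Lemma 3 over $z$ therefore gives
$$V_{i-1}(\Delta';u)\ge V_i(\Delta;u)>g/2 .$$
For any $\Delta''$, subadditivity of $\operatorname{Ent}$ gives
$$V_{i-1}(\Delta';u)+V_{i-1}(\Delta'';u')\le V_{i-1}(\Delta'+\Delta'';u)\le g .$$
Hence $G_i(u')\le G_{i-1}(u')\le g/2$. After $N$ stages, $G_N(u)\le1/(2T^3)$.

Let $\hat\sigma_t\propto\exp(\sum_zu_zO_{t,z})$, so that $\hat f=\nabla\Psi(u)$. The second derivative of $\ln\operatorname{tr}e^{A+sO}$ in $s$ is at most $\|O\|^2$. Thus
$$\Psi(u+\Delta)-\Psi(u)\le\langle\hat f,\Delta\rangle+\tfrac T2\|\Delta\|_1^2 .$$
Take $\Delta_z=T^{-2}\Pr(Z=z\mid\Theta,\mathcal F_{\max J})$, for which $\sum_z\operatorname{Ent}\Delta_z=T^{-2}I(Z;\Theta,\mathcal F_{\max J})$. Multiplying the inequality $V_N(\Delta;u)\le1/(2T^3)$ by $T^2$ proves the lemma. ∎

### B.3 Combining the blocks

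**The tests.** For each $t$ and $x$, take a projective measurement $(\Pi_i)$ attaining $\mathsf B(\sigma_t^x,\bar\sigma_t)$, with outcome laws $q$ and $q'$. Put
$$Y_{t,x}=\sum_i\frac{q_i-q_i'}{q_i+q_i'}\Pi_i,\qquad e=\sum_i\frac{(q_i-q_i')^2}{q_i+q_i'}\ge\mathsf B(\sigma_t^x,\bar\sigma_t)^2 .$$
If $x$ has posterior probability zero, put $Y_{t,x}=0$. Then $\|Y_{t,x}\|\le1$, and direct calculation gives
$$\operatorname{tr}(\bar\sigma_tY_{t,x})=-e/2,\qquad\operatorname{tr}(\sigma_t^xY_{t,x})=e/2,\qquad\operatorname{tr}(\sigma_t^xY_{t,x}^2)\le e.\tag{9}$$

Let $\kappa=1/(16L)$ and $\kappa_j=1/8+2j\kappa$, so that $\kappa_L=1/4$. A block of level $j$ is processed by Lemma 4 with the tests
$$O_{t,(x,\pm)}=\pm\tfrac12\big(Y_{t,x}-(\kappa_j+\kappa)Y_{t,x}^2\big).$$
They satisfy $O_{t,(x,\pm)}^2\preceq Y_{t,x}^2/2$. This defines the protocol by induction on time.

**The recursion.** Put $a=192QN^2/\kappa$, and define
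$$W_J^\lambda(x)=\sum_{t\in J}\operatorname{tr}\big[\sigma_t(\Theta)(Y_{t,x}-\lambda Y_{t,x}^2)\big],\qquad I_J(Z)=I(Z;\Theta,\mathcal F_{\max J}\mid\mathcal F_{\min J-1}).$$
We claim that every block $J$ of level $j$ and every random index $Z\in[K]$ satisfy
$$\mathbb EW_J^{\kappa_j}(Z)\le(8+4aj)\,I_J(Z)+4(2^j-1)/T.\tag{10}$$

For $J=\{t\}$, use (9), the bound $(\operatorname{tr}\sigma Y)^2\le\operatorname{tr}\sigma Y^2$, and $e^{s-s^2}\le1+s$ for $s\ge-1/2$. They give
$$\mathbb E\big[\exp\big(W_J^{1/8}(x)/8\big)\mid\mathcal F_{t-1}\big]\le1 .$$
Apply (7), conditionally on $\mathcal F_{t-1}$, to $\Pr(Z=x\mid\Theta,\mathcal F_t)$. Summing over $x$ proves (10) for $j=0$.

Now let $J$ have left and right halves $J_1,J_2$ of level $j$. Draw $Z'$ from the law of $Z$ given $\mathcal F_{\max J_1}$, conditionally independently of everything else. Then $I_{J_1}(Z')=I(Z;\mathcal F_{\max J_1}\mid\mathcal F_{\min J-1})$. The classical chain rule gives
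$$I_J(Z)=I_{J_1}(Z')+I_{J_2}(Z).\tag{11}$$
Also $I_{J_1}(Z)\le I_J(Z)$.

For the block $J_1$ we have
$$2f^\kappa_{x,+}\ge W_{J_1}^{\kappa_{j+1}}(x),\qquad2f^\kappa_{x,-}\ge-W_{J_1}^{\kappa_j}(x),\qquad\mathbb E\hat f_{Z,+}=-\mathbb E\hat f_{Z',-}.$$
Applying Lemma 4 to $(Z,+)$ and to $(Z',-)$ yields
$$\mathbb EW_{J_1}^{\kappa_{j+1}}(Z)\le\mathbb EW_{J_1}^{\kappa_j}(Z')+4aI_J(Z)+4/T .$$
Add $\mathbb EW_{J_2}^{\kappa_{j+1}}(Z)\le\mathbb EW_{J_2}^{\kappa_j}(Z)$. Then apply the induction hypothesis to $(J_1,Z')$ and $(J_2,Z)$, and use (11). This proves (10).

Finally take $J=[T]$ and $Z=X$. By (9) and (10),
$$\tfrac14\sum_t\mathbb E\,\mathsf B(\sigma_t^X,\bar\sigma_t)^2\le(8+4aL)\ln K+4=O(L^3N^3\ln K).$$
Since $L,N=O(\Lambda)$, the theorem follows. ∎

## Appendix C. Proof of Lemma 2

For a label distribution $\pi$, write $g_a(\pi)=\langle\pi,\ell_a\rangle-\min_{a'}\langle\pi,\ell_{a'}\rangle$.

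The polyhedron $\mathcal P$ is pointed, so its vertices and bounded edges form a connected graph. Each bounded face is the set of minimizers of some strictly positive $\pi$, which is said to *expose* it. We choose an edge $\{b_1,b_2\}$ and a vector $s\in\mathbb R^{\mathcal Y}$ with
$$\sum_ys_y=0,\qquad\langle s,\ell_{b_2}-\ell_{b_1}\rangle=3.\tag{12}$$
Such an $s$ exists for any edge, because the edge difference is nonzero and orthogonal to a positive vector. We add the following requirements.

- If $\alpha=3/5$, then $\{b_2,b_3\}$ is a second edge, with $b_3\ne b_1$.
- If $\alpha=2/3$, then $\mathcal A_{b_3}$ is not informative and $s\perp\mathcal S(\mathcal A_{b_3})$. Here $b_3$ may equal $b_1$ or $b_2$.
- If $\alpha=1$, then $s\perp\mathcal S(\mathcal A)$.

The last two choices are possible because the edge differences span all vertex differences, and each space $\mathcal S$ contains the constants. Let $\pi_{12}$ expose the edge $\{b_1,b_2\}$.

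### C.1 The exponents 1/2 and 1

These cases are classical. Take $d=1$ and the label laws $\pi_\pm=\pi_{12}\pm\epsilon s$ with equal probability, where $\epsilon=cn^{\alpha-1}$ and $c$ is small. The constant policy $b_1$ is optimal under $\pi_+$, and $b_2$ is optimal under $\pi_-$. Every action satisfies $g_a(\pi_+)+g_a(\pi_-)\ge3\epsilon$.

If $\alpha=1$, the two laws of the history coincide. If $\alpha=1/2$, their relative entropy over at most $2n$ rounds is $O(\epsilon^2n)$, so their total variation distance is at most $1/2$. In both cases each of these rounds costs at least $3\epsilon/4$, and the excess loss is never negative.

### C.2 The sources for exponents 3/5 and 2/3

Let $\pi_3$ expose the vertex $b_3$. When $\alpha=3/5$, let $\pi_{23}$ expose $\{b_2,b_3\}$. Set the parameters as follows.

| $\alpha$ | $k$ | $\epsilon$ | $\omega$ |
|---|---|---|---|
| $3/5$ | $\lfloor n^{1/5}\rfloor$ | $1/(4k^2)$ | $1/(4k)$ |
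| $2/3$ | $\lfloor n^{1/3}\rfloor$ | $1/(4k)$ | $0$ |

In both cases $\epsilon\asymp n^{\alpha-1}$ and $\epsilon^2n\asymp k$.

The space has orthonormal basis $|0\rangle$ and $|j\rangle,|j'\rangle$ for $j\in[k]$. The null source $\rho^0$ is the following mixture.

| Sample | Probability | Label law |
|---|---|---|
| $\lvert j\rangle$ | $\epsilon$ for each $j$ | $\pi_3$ |
| $\lvert j'\rangle$ | $\omega$ for each $j$ | $\pi_{12}$ |
| $(\lvert j\rangle+\lvert j'\rangle)/\sqrt2$ | $\omega$ for each $j$ | $\pi_{23}$ |
| $\lvert0\rangle$ | the rest, at least $1/4$ | $\pi_{12}$ |

For $x\in[k]$, put
$$\rho_y^x=\rho_y^0+\epsilon s_y\big(|0\rangle\langle x|+|x\rangle\langle0|\big).$$
All the label laws are strictly positive. Hence there is a constant $u>0$ such that, with $v=u/k$,
$$\rho_y^0\succeq u|0\rangle\langle0|+v|x\rangle\langle x|\qquad\text{for all }x,y.\tag{13}$$
Let $\chi_y=\epsilon^2s_y^2/(uv)$ and $\chi=\max_y\chi_y\asymp k\epsilon^2$. As $\chi\to0$, we may assume $\chi\le1/2$, and then $\rho^x$ is a valid source.

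Under $\rho^0$, the expected loss of any POVM is a constant $L_0$ plus the expectation of $g_a(\pi)$, where $\pi$ is the label law of the drawn row.

Policy $0$ plays $b_3$ on the span of the $|j\rangle$ and $b_2$ on its complement. Its loss under $\rho^0$ is $L_0$.

Policy $x$ plays

- $b_1$ on the vector $\frac1{\sqrt2}|0\rangle+\frac12(|x\rangle-|x'\rangle)$;
- $b_3$ on the span of the $|j\rangle$ with $j\ne x$;
- $b_2$ on the remaining subspace.

The first vector is orthogonal to $|x\rangle+|x'\rangle$. So under $\rho^0$ this policy acts optimally on every sample of positive probability except $|x\rangle$. By (12), its loss under $\rho^x$ is at most $L_0+\epsilon-3\epsilon/\sqrt2\le L_0-\epsilon$.

### C.3 A learner that acts well learns little

By enlarging its memory, we may assume that the learner starts in a pure state and uses one Kraus operator $A_a$ per action. These operators depend on earlier actions and feedback, and $\sum_aA_a^\dagger A_a=I$.

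Fix $x$. For the analysis we decompose the source into pure states, in a way that depends on the action $a$.

- Suppose $a\notin\mathcal A_{b_3}$. Decompose $\rho_y^x$ into the vectors
$$\sqrt u\,|0\rangle+\frac{\epsilon s_y}{\sqrt u}|x\rangle\qquad\text{and}\qquad\sqrt{v(1-\chi_y)}\,|x\rangle,$$
together with a fixed decomposition of the remainder in (13). Call the second vector *flagged*. Decompose $\rho_y^0$ in the same way, with $s_y=\chi_y=0$.
- Suppose $a\in\mathcal A_{b_3}$ and $\alpha=3/5$. Do the same with $(|0\rangle,u)$ and $(|x\rangle,v)$ exchanged.
- Suppose $a\in\mathcal A_{b_3}$ and $\alpha=2/3$. For each feedback value $\phi$, the sum of $\rho_y$ over $\{y:\Phi(a,y)=\phi\}$ is the same for both sources. Use a common decomposition of these sums, with no flags.

Denote the resulting vectors by $\varphi^h_{a,i}$, for $h\in\{0,x\}$. The pair $(a,i)$ determines the feedback.

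Sequences of pairs $(a,i)$ form a tree. Give its root the initial memory vector. If a node has vector $\psi^h$, give its child $(a,i)$ the vector $A_a(\psi^h\otimes\varphi^h_{a,i})$. The squared norms define a law $\Pr_h$ on paths, whose marginal on actions and feedback is the true law under $\rho^h$.

Since $\sum_ys_y=0$, for every action $a$ we have
$$\sum_i|\varphi^x_{a,i}\rangle\langle\varphi^0_{a,i}|=\sum_y\rho^0_y-\sum_{i\text{ flagged}}\lambda_i|\varphi^x_{a,i}\rangle\langle\varphi^0_{a,i}|.$$
Here $\lambda_i=(1-\chi_y)^{-1/2}-1\in[0,\chi]$, where $y$ is the label of $i$. The first term does not depend on $a$. Hence at every node
$$\sum_{\text{children}}\langle\psi^0|\psi^x\rangle=\langle\psi^0|\psi^x\rangle_{\text{parent}}-\sum_{\text{flagged children}}\lambda_i\langle\psi^0|\psi^x\rangle.\tag{14}$$

Cut each path at its $F$-th flag or after $t$ rounds, whichever comes first. Let $E_x$ be the event that $F$ flags occur. Under either law, the probabilities of the flagged nodes in the cut tree sum to at most $F$. Summing (14) and using Cauchy–Schwarz gives
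$$\sum_{\text{leaves}}\|\psi^0\|\,\|\psi^x\|\ge1-\chi F .$$
Thus $\sum_{\text{leaves}}(\|\psi^x\|-\|\psi^0\|)^2\le2\chi F$, and therefore
$$\Pr\nolimits_x(E_x)\le2\Pr\nolimits_0(E_x)+4\chi F.\tag{15}$$

### C.4 The regret

Let $R_h$ be the learner's excess loss over policy $h$ in $t$ rounds of $\rho^h$. At a node with vector $\psi$, put $P=\sum_{a\notin\mathcal A_{b_3}}A_a^\dagger A_a$ and
$$q_j=\langle\psi,j|P|\psi,j\rangle\quad(j\in[k]),\qquad q_0=\langle\psi,0|(I-P)|\psi,0\rangle .$$

**Under the null source.** Let $\bar q_j$ be the sum of $q_j$ over all nodes of depth less than $t$ in the uncut tree. It does not depend on the decomposition.

The samples $|j\rangle$ give $R_0\ge c\epsilon\sum_{j\ge1}\bar q_j$. If $\alpha=3/5$, then $g_{b_3}(\pi_{12})>0$, so the sample $|0\rangle$ also gives $R_0\ge c\bar q_0$.

The expected number of flags is $|\mathcal Y|v\bar q_x$, plus $|\mathcal Y|u\bar q_0$ if $\alpha=3/5$. In that case $k^2\epsilon=1/4$. In both cases, Markov's inequality therefore gives
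$$\frac1k\sum_x\Pr\nolimits_0(E_x)\le\frac{CR_0}{k^2\epsilon F}.\tag{16}$$

**Under the source $\rho^x$.** A node contributes expected loss at least
$$L_0\|\psi\|^2+2\epsilon\sum_{a\notin\mathcal A_{b_3}}\langle s,\ell_a-\ell_{b_3}\rangle\operatorname{Re}\langle\psi,0|A_a^\dagger A_a|\psi,x\rangle\ \ge\ L_0\|\psi\|^2-C\epsilon\|\psi\|\sqrt{q_x}.$$
As $q_x\le\|\psi\|^2$, this shows that $R_x\ge-C\epsilon t$ for every $t$.

The flagged children of a node have total probability at least $vq_x/2$. Hence $\sum q_x\le2F/v$ over the nodes with fewer than $F$ flags. Apply Cauchy–Schwarz to these nodes and the trivial bound to the others. This gives
$$R_x\ge\epsilon t-C\epsilon\sqrt{tFk}-C\epsilon t\Pr\nolimits_x(E_x).\tag{17}$$

Take $F=\lfloor c_1/\chi\rfloor$, with $c_1$ a constant so small that the term $4\chi F$ in (15) costs at most $\epsilon t/4$ in (17). Then $F\asymp1/(k\epsilon^2)$, and (15)–(17) give
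$$\frac1k\sum_xR_x\ge\frac34\epsilon t-C\sqrt t-C\frac{\epsilon^2t}kR_0 .$$

For $n/2\le t\le2n$ we have $\epsilon^2t\asymp k$, and so $\sqrt t=o(\epsilon t)$. Thus, for large $n$ and a constant $C_1$,
$$C_1R_0+\frac1k\sum_xR_x\ge\frac{\epsilon t}2 .$$
Give the pair $(\rho^0,\text{policy }0)$ prior weight proportional to $C_1$, and each pair $(\rho^x,\text{policy }x)$ weight proportional to $1/k$. Since $\epsilon\asymp n^{\alpha-1}$, both claims of the lemma follow. The class has $k+1\le n$ policies and the dimension is $2k+1\le n$. ∎
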